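# Learning Gaussian Index Models against Monotone Adversaries via Sliced Moment Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many examples are needed to learn a Gaussian multi-index model efficiently when an adversary adds *correctly labeled* data. The setting includes covariate shift with density ratio at most $B$. For every link, noisy or not, we define a dimension-free integer $s^*(B)$. Under a tail condition on the added points along the index space, a polynomial-time algorithm, *sliced moment filtering* (SMF), recovers that space from $\tilde O(d^{s^*(B)/2})$ examples. Whenever the exponent exceeds one, statistical query and low-degree lower bounds match it. Bias-free ReLU networks need only $\tilde O(d)$ examples for every $B$. For intersections of $k$ halfspaces, we obtain error $\epsilon$ from $C(k,\epsilon)d^{O(\log(k/\epsilon))}$ clean examples, with no restriction on the number or location of the added points. Conversely, an $O(k^{-1/8})$ fraction of added points forces statistical query complexity $d^{\Omega(\log k)}$, although a fixed polynomial in $d$ suffices without them.

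## I. Introduction

Consider $n$ independent *clean* examples from a Gaussian multi-index model

$$x_i\sim\mathcal N(0,I_d),\qquad y_i\sim P_{Ux_i},\qquad 1\le i\le n. \tag{1}$$

The unknown matrix $U\in\mathbb R^{k\times d}$ has orthonormal rows, which span the *index space*. The *link* $z\mapsto P_z$ is a Markov kernel from $\mathbb R^k$ to $[0,1]$. Real labels are covered by applying a fixed homeomorphism onto $(0,1)$.

A *monotone adversary* sees the model and the clean examples, and then adds points of its choice. The true model labels these points, with fresh noise. The learner receives all $N$ examples in random order. Its goal is to find a subspace of bounded dimension that nearly contains the index space, and to predict on new Gaussian inputs.

This setting includes covariate shift. If the Gaussian test law has density at most $B$ with respect to the training law, then the training law is a mixture in which the Gaussian has weight $1/B$.

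Correct labels do little statistical harm. For instance, empirical risk minimization over a VC class retains its guarantee under any number of additions [1]; see [2] for covariate shift. Efficient algorithms, however, rely on Gaussian moment identities, which added points can destroy. Larsen, Pabbaraju, and Shetty ask whether monotone adversaries can be handled in distribution-dependent computational learning [1, Open Question 4]. We answer this question for Gaussian index models and for intersections of halfspaces.

### A. Prior art

Without an adversary, the sample exponent of efficient recovery is governed by the generative exponent [3] and its multi-index extension [4]. Intersections of $k$ halfspaces [5] and bias-free ReLU networks [6], [8] are learnable in time whose polynomial degree in $d$ does not depend on $k$. These results assume Gaussian training inputs.

Monotone adversaries originate in semi-random graph problems [9], and have been studied for sparse linear recovery [10]. The closest general result is due to Klivans, Stavropoulos, Tian, and Vasilyan [11]. They learn classes with sandwiching polynomials under heavy additive contamination, even when the added labels are wrong. For intersections of $k$ halfspaces, constant error, and $N=2n$, their bound is $d^{O(k^6)}$. Better sandwiching polynomials cannot bring the degree below $\Omega(1/\epsilon^2)$, which is already needed to approximate one halfspace [12].

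Other recent work treats single-index models under adversarial corruption [13], log-concave inputs [14], and input laws under which rare Gaussian events remain rare [15]. To our knowledge, the sample exponent under correctly labeled additions was not known, even for $k=1$.

### B. This paper

We show that the only obstruction is a *mask*: a distribution of correctly labeled points that makes low-order conditional moments look Gaussian. SMF reweights the data and enlarges a candidate subspace. If it stalls before capturing the index space, the surviving added points approximate a mask.

The main difficulty is that reweighting can overfit the label noise, so that the surviving points no longer behave as correctly labeled ones. We prevent this with a screening stage that never reads the labels. It penalizes the empirical Rademacher complexity of the weighted sample, and works at $\tilde O(d^{s/2})$ examples for both even and odd $s$.

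Several ingredients are borrowed. Slicing by labels goes back to [16], growing a subspace from moments in cells to [7], [8], and filtering to [17]. The relaxation for odd tensors follows [18], [19]. Our halfspace variant uses one-sided polynomial constraints, as in reliable learning [20]. The lower bounds use hidden-subspace constructions [21], [22], [8], the low-degree calculation of [3], [4], and the approximate-resilience idea of [23], [24].

Section II defines masks and describes SMF. Section III states the results, and Section IV proves them. The concentration lemmas are proved in the Appendix.

## II. Sliced Moment Filtering

Write $\Pi_V$ for orthogonal projection onto $V$, and $h_j$ for the orthonormal Hermite polynomials. The symmetric Hermite tensor $H_j(x)$ is defined by $\langle v^{\otimes j},H_j(x)\rangle=h_j(v\cdot x)$ for unit $v$. For symmetric $W$ and Gaussian $x$, we have $\mathbb E\langle W,H_j(x)\rangle^2=\|W\|_F^2$. The $d\times d^{j-1}$ flattening of $W$ is denoted $W^{(1)}$.

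### A. The adversary and its masks

Let $\Gamma$ be the closure of $\{(z,P_z):z\in\mathbb R^k\}$, with the weak topology on label laws. The adversary chooses pairs $(x_i,\kappa_i)$ with $(Ux_i,\kappa_i)\in\Gamma$. The labels $y_i\sim\kappa_i$ are then drawn independently. For a weakly continuous link, this simply means $\kappa_i=P_{Ux_i}$. At a discontinuity, the adversary may break ties.

Except in Theorem 3(i), we assume that

$$N\le(B+o(1))n,\qquad \frac1n\sum_{i\text{ added}}e^{\|Ux_i\|/K}\le K \tag{2}$$

for constants $B\ge1$ and $K$. The other $d-k$ coordinates are unrestricted.

Suppose the learner has found a subspace $V$. Of the index $z=Ux$, it has captured $\mu=U\Pi_Vx$, and the remainder has covariance $R=U\Pi_{V^\perp}U^\top$. On clean data, $(\mu,z,y)$ has the following law, denoted $\mathsf P_R$:

$$\mu\sim\mathcal N(0,I-R),\qquad z-\mu\sim\mathcal N(0,R)\text{ independently},\qquad y\sim P_z.$$

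For a measure $\nu$ on triples $(\mu,z,\kappa)\in\mathbb R^k\times\Gamma$, let $\bar\nu$ be the measure on $(\mu,z,y)$ obtained by drawing $y\sim\kappa$.

**Definition 1.** A *mask of order $s$ and budget $B$* is a pair $(R,\nu)$ such that:

- $0\preceq R\preceq I_k$ and $R\ne0$;
- $\nu$ has mass at most $B-1$, and $\int e^{c\|z\|}d\nu<\infty$ for some $c>0$;
- under $\mathsf P_R+\bar\nu$, the conditional moments of $z-\mu$ given $(\mu,y)$ agree with those of $\mathcal N(0,R)$ up to degree $s$.

Let $s^*(B)$ be the least $s\ge2$ for which no such mask exists, or $\infty$ if masks of all orders exist.

For $B=k=R=1$, the last condition says that the generative exponent of [3] exceeds $s$.

### B. Screening stage

Fix $s\ge2$. For $1\le j\le s$, put $(j_1,j_2)=(j/2,j/2)$ if $j$ is even, and $(j-1,1)$ if $j$ is odd. Let $\mathcal K_j$ consist of the symmetric order-$j$ tensors $W$ whose $d^{j_1}\times d^{j_2}$ flattening satisfies

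$$\begin{pmatrix}X&W\\W^\top&Y\end{pmatrix}\succeq0,\qquad \operatorname{tr}X\le1,\qquad \operatorname{tr}Y\le1$$

for some $Y$ and some $X$ that is symmetric as a tensor of order $2j_1$. This convex set contains $\pm v^{\otimes j}$ whenever $\|v\|\le1$. Writing the block matrix as a Gram matrix gives, for every matrix $Z$,

$$\langle W,Z\rangle^2\le\operatorname{tr}(Z^\top XZ)\le\|Z\|_{\rm op}^2. \tag{3}$$

In particular, $\|W\|_F\le1$. Let $\mathcal K_j(V)$ be the tensors in $\mathcal K_j$ supported on $V^\perp$. Define

$$\mathcal Q=\{\langle W,H_j(\cdot)\rangle:W\in\mathcal K_j,\ 1\le j\le s\},\qquad \Phi(\omega)=\mathbb E_\sigma\sup_{q\in\mathcal Q}\frac1n\sum_{i=1}^N\sigma_i\omega_iq(x_i),$$

where the $\sigma_i$ are independent uniform signs. Screening discards points with $\|x_i\|>\sqrt d\log n$ and solves the concave program

$$\max_{\omega\in[0,1]^N}\ \frac1n\sum_i\omega_i-(\log n)^{s+1}\Phi(\omega), \tag{4}$$

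with $\omega_i=0$ on discarded points.

### C. Filtering stage

Fix an integer resolution $m$, and set

$$\lambda=16s(B+1)^2m^4,\qquad \zeta=\frac1{s\lambda^2m^3},\qquad T=\lceil 2ksm^2/\zeta\rceil.$$

Split $[0,1]$ into $m$ equal intervals $I_\ell$. Given $V$, take a box in $V$ of Gaussian mass at least $1-1/(4m)$, and split it into cubes of diameter at most $1/m$. Their preimages under $\Pi_V$ are the *cells* $C_a$. Let $c_a\in V$ be the center of a cube and $p_a$ its Gaussian mass.

**Algorithm 1 (SMF).** Compute $\omega$ from (4) and set $V=\{0\}$. Perform $T$ rounds of the following steps.

1. Form the cells of $V$. Set $w_i=\omega_i$ if $x_i$ lies in a cell, and $w_i=0$ otherwise.
2. For every $a,\ell,j$, compute
$$M_{a\ell j}=\frac1{np_a}\sum_{x_i\in C_a,\ y_i\in I_\ell}w_iH_j(x_i),\qquad W_{a\ell j}=\arg\max_{W\in\mathcal K_j(V)}\Big\{\langle M_{a\ell j},W\rangle-\frac\lambda2\|W\|_F^2\Big\}.$$
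3. If $\sum p_a(\langle M_{a\ell j},W_{a\ell j}\rangle-\lambda\|W_{a\ell j}\|_F^2)>1/m$, give each $x_i\in C_a$ the score $\tau_i=\sum_{\ell,j}|\langle W_{a\ell j},H_j(x_i)\rangle|$. Multiply $w_i$ by $e^{-\eta\tau_i}$, where $\eta=1/\max(1,\max_i\tau_i)$, and return to Step 2.
4. Record the predictor that equals the $w$-weighted mean label on each cell of positive weight, and zero elsewhere.
5. Add to $V$ the eigenvectors of $\Sigma=\sum p_aW_{a\ell j}^{(1)}W_{a\ell j}^{(1)\top}$ with eigenvalues above $\zeta/(2k)$.

Output $V$ and the average $\hat F$ of the recorded predictors.

*Remark 1.* Each score sums over all label intervals. The weights are therefore values of a function of $x$ alone, although that function is fitted using the labels. Screening controls this remaining dependence.

*Remark 2.* We count real arithmetic operations. For $n\ge d^{s/2}$, all semidefinite programs have size polynomial in $N$. Stochastic subgradient ascent solves (4) to additive error $o(1)$ in polynomial time, with high probability. The other programs are strongly concave or convex, and solving them to inverse-polynomial accuracy changes the inequalities below by $o(1)$. We omit these errors.

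## III. Main Results

For a sufficiently large constant $C_s$ depending only on $s$, our sample requirement is

$$n\ge d^{s/2}(\log n)^{C_s}. \tag{5}$$

In the upper bounds, $o(1)$ refers to $n\to\infty$, uniformly over $d$ obeying (5), over $U$, and over the adversary.

**Theorem 1 (Recovery).** *Fix a link and constants $B,K,\epsilon$, and suppose $s=s^*(B)<\infty$. For every sufficiently large constant $m$, there is a constant $C$ with the following property. Under (2) and (5), SMF runs in time $CN^{O(1)}$, and with probability $1-o(1)$,*

$$\dim V\le C,\qquad \|U\Pi_{V^\perp}\|_F\le\epsilon.$$

*If $F(z)=\int y\,dP_z(y)$ is continuous, then also $\mathbb E_{x\sim\mathcal N(0,I_d)}|\hat F(x)-F(Ux)|\le\epsilon$.*

SMF uses the link only through $s$ and $m$.

A *statistical query* (SQ) of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of an example, up to error $\tau$. This is the accuracy provided by about $\tau^{-2}$ examples.

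**Theorem 2 (Matching lower bounds).** *Let $s$ be an integer with $3\le s\le s^*(B)$. There are $\epsilon,K>0$ and, for each large $d$, a random pair $(U,\mathcal D)$ such that independent draws from $\mathcal D$ form a monotone-adversary instance satisfying (2) with high probability. For every fixed $\gamma>0$, the following hold as $d\to\infty$.*

*(i) An SQ algorithm making polynomially many queries of tolerance at least $d^{-s/4+\gamma}$ has probability $o(1)$ of finding $V$ with $\dim V=o(d)$ and $\|U\Pi_{V^\perp}\|_F\le\epsilon$.*

*(ii) There is a law $\mathcal D_0$, independent of $U$, with the following property. Let $f$ be a function of $N\le d^{s/2-\gamma}$ examples that is a polynomial of degree at most $d^{\gamma/(3s)}$ in the inputs. Then $|\mathbb E_U\mathbb E_{\mathcal D}f-\mathbb E_{\mathcal D_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathcal D_0}f}$.*

Thus the exponent $s^*(B)/2$ is sharp against these classes of algorithms whenever it exceeds one. The next two results show that its dependence on $B$ varies greatly between links.

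**Corollary 1 (Homogeneous links).** *Let $G:\mathbb R^k\to\mathbb R$ be Lipschitz, positively homogeneous, and not translation invariant along any nonzero direction. Suppose the real label is $G(z)+\mathcal N(0,\sigma^2)$, with $\sigma\ge0$. Then $s^*(B)=2$ for every $B$, so $\tilde O(d)$ examples suffice.*

This covers real phase retrieval and bias-free ReLU networks of any depth.

**Theorem 3 (Intersections of halfspaces).** *Let the label be the indicator of an unknown intersection of $k$ halfspaces.*

*(i) For $0<\epsilon\le1/2$, there are $s=O(\log(k/\epsilon))$ and an algorithm with running time $C(k,\epsilon)N^{O(1)}$ that, under (5), attains Gaussian classification error at most $\epsilon$ with probability $1-o(1)$. The number and locations of the added points are arbitrary.*

*(ii) Fix a sufficiently large $k$ and let $d\to\infty$. Polynomially many queries of tolerance at least $d^{-(\log k)/72}$ cannot guarantee Gaussian error below $0.49$. This holds even if all labels are correct and the training density is everywhere within a factor $1+32k^{-1/8}$ of the Gaussian density.*

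At constant accuracy, the exponent for this class is therefore $\Theta(\log k)$. In the SQ model, a small fraction of correctly labeled additions rules out the fixed-parameter tractability established in [5].

## IV. Proofs

Every round adds at most $2kms/\zeta$ dimensions, because $\operatorname{tr}\Sigma\le ms$. Hence the dimensions of all subspaces and the numbers of cells are bounded by constants. Let $\mathcal P$ be the class of intersections of a sufficiently large constant number of open or closed halfspaces. It contains every possible cell and has VC dimension $O(d)$.

Write $\mathbb E_n$ for the average over clean examples. Random $o(1)$ terms tend to zero in probability. The next three lemmas are proved in the Appendix.

**Lemma 1.** *If $n\ge d^{s/2}$, then $\mathbb E\,\Phi(\mathbf 1_{\rm clean})\le C(\log n)^C(d^{s/2}/n)^{1/2}$, where $C$ depends only on $s$.*

**Lemma 2.** *Assume (5). For every fixed bounded Borel function $t$ and every fixed $L>0$,*

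$$\sup_{C\in\mathcal P,\ g\in\{1\}\cup\mathcal Q\cup|\mathcal Q|}\big|(\mathbb E_n-\mathbb E)[\mathbf 1_C(x)t(Ux,y)g(x)]\big|=o(1),\qquad \sup_{q\in\mathcal Q}\mathbb E_n(|q|-L)_+\le\frac1L+o(1).$$

**Lemma 3.** *Assume (2) and (5). The screening weights satisfy $\mathbb E_n(1-\omega_i)=o(1)$. Fix $\Lambda>0$, a Borel function $t:[0,1]\to[0,1]$, and a monomial $z^\alpha$ of degree at most $s$. With $z_i=Ux_i$,*

$$\sup_{C\in\mathcal P,\ f\in\Lambda\operatorname{conv}|\mathcal Q|}\Big|\frac1n\sum_{i\text{ added}}\omega_i\mathbf 1_C(x_i)e^{-f(x_i)}z_i^\alpha\Big(t(y_i)-\int t\,d\kappa_i\Big)\Big|=o(1).$$

Call a round *good* if $\operatorname{tr}(U\Sigma U^\top)\le\zeta$. If $E$ is the subspace added in a round, then

$$\operatorname{tr}(U\Sigma U^\top)\le\zeta/2+ms\|U\Pi_E\|_F^2.$$

The added subspaces are mutually orthogonal, so their values of $\|U\Pi_E\|_F^2$ sum to at most $k$. Thus **at most $T/m$ rounds are not good**.

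For $\|u\|\le1$, put $v_u=\Pi_{V^\perp}U^\top u$. Every $W\in\mathcal K_j(V)$ satisfies

$$|\langle W,v_u^{\otimes j}\rangle|\le\|UW^{(1)}\|_F. \tag{6}$$

### A. Moment balance by filtering

**Proposition 1.** *With probability $1-o(1)$, the final weights of every round satisfy $\mathbb E_n(1-w_i)\le1/m$. On each cell, they have the form $\omega_ie^{-f(x_i)}$ with $f\in\Lambda\operatorname{conv}|\mathcal Q|$ and $\Lambda=2s(B+1)m^2$. In every good round,*

$$\sum_{a,\ell,j}\max_{\|u\|\le1}\Big|\frac1n\sum_{x_i\in C_a,\ y_i\in I_\ell}w_i\langle v_u^{\otimes j},H_j(x_i)\rangle\Big|\le\frac2m. \tag{7}$$

*Proof.* Consider an update in Step 3, and let $S=\sum p_a\|W_{a\ell j}\|_F^2$. The update condition implies

$$\frac1n\sum_iw_i\tau_i\ge\sum p_a\langle M_{a\ell j},W_{a\ell j}\rangle>\frac1m+\lambda S.$$

For a Gaussian input, its cell is independent of its projection onto $V^\perp$. Lemma 2, Cauchy–Schwarz, and $1/m+\lambda S\ge2\sqrt{\lambda S/m}$ therefore give

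$$\mathbb E_n\tau_i\le\sum p_a\|W_{a\ell j}\|_F+o(1)\le\sqrt{msS}+o(1)\le\frac{1/m+\lambda S}{4(B+1)m}.$$

Since $\eta\tau_i\le1$, point $i$ loses between $\eta w_i\tau_i/2$ and $\eta w_i\tau_i$ of its weight. Clean points thus bear at most a $1/(2(B+1)m)$ fraction of each loss. The total weight is at most $(B+1)n$, so they lose at most $n/(2m)$ in all updates together. Screening and restriction to the box cost another $n/(4m)+o(n)$. This proves the first claim.

Each update removes weight at least $\eta n/(2m)$. The step sizes in a round therefore sum to at most $2(B+1)m$, which proves the second claim. Retained points obey $\|H_j(x_i)\|_F\le C(\sqrt d\log n)^j\le Cn$, so a round has $O(n)$ updates.

Finally, optimality in Step 2 gives, for every $W'\in\mathcal K_j(V)$,

$$\langle M,W'\rangle\le\langle M,W\rangle-\lambda\|W\|_F^2+\lambda\langle W,W'\rangle,$$

where indices are suppressed. Choose $W'=\pm v_u^{\otimes j}$ separately for each $(a,\ell,j)$, and sum with weights $p_a$. By the stopping rule, (6), and Cauchy–Schwarz, the sum in a good round is at most $1/m+\lambda\sqrt{ms\zeta}=2/m$. ∎

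### B. Recovery in the absence of masks

For $u\in\mathbb R^k$, define

$$\pi_{j,u,R}(\mu,z)=(u^\top Ru)^{j/2}\,h_j\Big(\frac{u\cdot(z-\mu)}{\sqrt{u^\top Ru}}\Big).$$

This is a polynomial in all its arguments, so it is also defined when $u^\top Ru=0$. For unit $u$ and $1\le j\le s$, these functions span the polynomials in $z-\mu$ of degree at most $s$ that have mean zero under $\mathcal N(0,R)$.

Fix a good round with subspace $V$. Put $R=U\Pi_{V^\perp}U^\top$ and $\mu_i=U\Pi_Vx_i$. Then $\pi_{j,u,R}(\mu_i,z_i)=\langle v_u^{\otimes j},H_j(x_i)\rangle$. Let

$$\nu=\frac1n\sum_{i\text{ added}}w_i\delta_{(\mu_i,z_i,\kappa_i)}.$$

**Proposition 2.** *With probability $1-o(1)$, every good round satisfies*

$$\Big|\int\varphi(\mu,y)\,\pi_{j,u,R}\ d(\mathsf P_R+\bar\nu)\Big|\le\frac{C_r}{\sqrt m} \tag{8}$$

*for all $r>0$, unit $u$, $1\le j\le s$, and $1$-Lipschitz functions $|\varphi|\le1$ supported on $\|\mu\|\le r$. The constant $C_r$ depends only on $r,k,s,B,K$.*

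*Proof.* On $C_a\times I_\ell$, let $\tilde\varphi$ be the value of $\varphi$ at $Uc_a$ and the midpoint of $I_\ell$. Set $\tilde\varphi=0$ outside the cells. Abbreviate $\pi=\pi_{j,u,R}$. By (7),

$$\Big|\frac1n\sum_iw_i\tilde\varphi(x_i,y_i)\pi(\mu_i,z_i)\Big|\le\frac2m.$$

First consider the clean terms. Proposition 1 and Lemma 2, with $L=\sqrt m$, show that replacing their weights by one costs at most $2/\sqrt m+o(1)$. Lemma 2 then replaces their average by its expectation, one cell and interval at a time. We have $|\varphi-\tilde\varphi|\le2/m$ on the cells, the remaining Gaussian mass is at most $1/(4m)$, and $\mathbb E\pi^2\le1$. The clean contribution is therefore $\int\varphi\pi\,d\mathsf P_R+O(m^{-1/2})$.

Among added points, only those with $\|\mu_i\|\le r+1$ contribute. By (2), $n^{-1}\sum_{\rm added}(1+\|z_i\|)^s$ is bounded. Replacing $\mu_i$ by $Uc_a$ inside $\pi$ thus costs at most $C_r/m$. On each cell, $\pi$ is now a bounded linear combination of monomials in $z_i$. Proposition 1 and Lemma 3 allow us to replace $\mathbf 1\{y_i\in I_\ell\}$ by $\kappa_i(I_\ell)$, at total cost $C_r\,o(1)$. Restoring $\mu_i$ and $\varphi$ costs another $C_r/m$ and produces $\int\varphi\pi\,d\bar\nu$. ∎

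*Proof of Theorem 1.* We claim that, for large $m$, every pair $(R,\nu)$ satisfying (8) and

$$\nu(\mathbb R^k\times\Gamma)\le B-1+1/m,\qquad \int e^{\|z\|/K}d\nu\le K$$

has $\operatorname{tr}R\le\epsilon^2$.

Otherwise, take counterexamples $(R_m,\nu_m)$ with $m\to\infty$. The space $\mathbb R^k\times\Gamma$ is locally compact. Along a subsequence, $R_m\to R\ne0$ and $\nu_m\to\nu$ vaguely. The limit has mass at most $B-1$ and obeys the same exponential bound.

The function $(\mu,z,\kappa)\mapsto\pi_{j,u,R}(\mu,z)\int\varphi(\mu,y)\,d\kappa(y)$ is continuous, is compactly supported in $\mu$, and grows polynomially in $z$. The exponential bound therefore lets us pass to the limit in the added part of (8).

For the clean part, realize all the laws $\mathsf P_R$ using the same $(z,y)$ and

$$\mu=(I-R)z+(R-R^2)^{1/2}g,$$

where $g$ is an independent standard Gaussian. Dominated convergence applies. Hence $\int\varphi\pi_{j,u,R}\,d(\mathsf P_R+\bar\nu)=0$ for every test function in (8). The pair $(R,\nu)$ is a mask of order $s$, a contradiction.

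Thus every good round has $\|U\Pi_{V^\perp}\|_F^2=\operatorname{tr}R\le\epsilon^2$. The output subspace contains the subspace of each round, which proves recovery.

For prediction, choose $r>1$ with $k/(r-1)^2\le\epsilon/4$. Cells with $\|Uc_a\|>r$ have total Gaussian mass at most $\epsilon/4$. Apply the preceding argument with a smaller accuracy $\epsilon_0$. In a good round, (7) with $j=2$ gives

$$\frac1n\sum_iw_i\|z_i-\mu_i\|^2\le(B+1)\epsilon_0^2+3k/m.$$

Let $\bar w_a=n^{-1}\sum_{x_i\in C_a}w_i$, and let $\hat F_a$ be the recorded prediction on $C_a$. Lemmas 2 and 3 and Proposition 1 control the label noise. Summing over cells with $\|Uc_a\|\le r$ gives

$$\sum_a\bar w_a|\hat F_a-F(Uc_a)|\le\frac1n\sum_a\sum_{x_i\in C_a}w_i|F(z_i)-F(Uc_a)|+\frac1m+o(1).$$

The function $F$ is bounded and is uniformly continuous on the ball of radius $r+1$. The right side is therefore arbitrarily small when $\epsilon_0$ is small and $m$ is large. The same holds for the expectation of $|F(Ux)-F(Uc_a)|$ over these cells under a fresh Gaussian input. Finally, $\sum_a(p_a-\bar w_a)_+\le1/m+o(1)$.

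We can thus make the error of each good round at most $\epsilon/2$. Averaging over all rounds adds at most $1/m$. ∎

*Proof of Corollary 1.* The link is weakly continuous. Suppose it has a mask of order two, and let $L$ be the Lipschitz constant of $G$. Under $\mathsf P_R+\bar\nu$,

$$\big|\mathbb E[G(z)\mid\mu,y]-G(\mu)\big|\le L\sqrt k,$$

where $y$ denotes the untransformed label. If $\sigma=0$, this says that $|G(z)-G(\mu)|\le L\sqrt k$ almost surely.

If $\sigma>0$, conditioning on $y$ reweights the law of $G(z)$ given $\mu$ by $e^{-(y-G(z))^2/(2\sigma^2)}$. As $y\to\pm\infty$, the reweighted mean tends to the essential supremum or infimum. The same almost sure bound follows.

By continuity, the bound holds whenever $\mu\in\operatorname{range}(I-R)$ and $z-\mu\in\operatorname{range}R$. As in [6], we now scale the input. Homogeneity forces $G(z)=G(\mu)$ on this linear space. Taking $\mu=(I-R)z$ shows that $G$ is translation invariant along $\operatorname{range}R$. Hence $R=0$, a contradiction. ∎

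### C. Hardness from a mask

*Proof of Theorem 2.* Take a mask $(R,\nu)$ of order $s-1\ge2$. Delete any mass with $\mu\notin\operatorname{range}(I-R)$, which preserves the conditional moments. Draw $(\mu,z,y)$ from the normalization of $\mathsf P_R+\bar\nu$.

Second-moment matching forces $z-\mu\in\operatorname{range}R$. First-moment matching gives $\mathbb E[z\mid\mu]=\mu$, so $\mu$ has a finite exponential moment by Jensen's inequality. Using pseudoinverses, put

$$x'=(I-R)^{-1/2}\mu+g_1,\qquad b=R^{-1/2}(z-\mu)+g_2,$$

where $g_1,g_2$ are independent standard Gaussians on $\ker(I-R)$ and $\ker R$. Then $b$ is subexponential. With $\xi=(x',y)$, the tensors $T_j(\xi)=\mathbb E[H_j(b)\mid\xi]$ vanish for $1\le j<s$.

Let $Q\in\mathbb R^{k\times(d-k)}$ have uniformly random orthonormal rows. With a fresh standard Gaussian $g$, define

$$U=\big[(I-R)^{1/2},\ R^{1/2}Q\big],\qquad x=\big(x',\ Q^\top b+(I-Q^\top Q)g\big).$$

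Then $UU^\top=I$ and $Ux=z$. The law $\mathcal D_Q$ of $(x,y)$ contains (1) with weight at least $1/B$. Its remaining part is correctly labeled, and (2) follows from the law of large numbers. Let $\mathcal D_0$ have the same law of $\xi$, with the last $d-k$ input coordinates replaced by independent standard Gaussians.

For an independent copy $Q'$, let $\rho=\|QQ'^\top\|_{\rm op}$. Concentration on the sphere gives

$$\mathbb P(\rho>t)\le Ce^{-cdt^2},\qquad \mathbb E\rho^p\le(Cp/d)^{p/2}.$$

Every fixed negative moment of $1-\rho^2$ is also bounded as $d\to\infty$. Indeed, rotate $Q'$ to the first $k$ coordinates and write $Q=(GG^\top)^{-1/2}G$ with $G$ Gaussian. If $G_2$ omits the first $k$ columns, then $1-\rho^2\ge\lambda_{\min}(G_2G_2^\top)/\lambda_{\max}(GG^\top)$. The claim follows from the moments of Wishart matrices of fixed size.

The degree-$j$ Hermite coefficient of $\mathcal D_Q$ relative to $\mathcal D_0$ is $(Q^\top)^{\otimes j}T_j(\xi)$. The coefficients for $Q$ and $Q'$ therefore have inner product at most $\rho^j\mathbb E\|T_j\|_F^2$ in absolute value. Mehler's formula gives

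$$\sum_{j\ge0}t^j\|H_j(b)\|_F^2=(1-t^2)^{-k/2}e^{t\|b\|^2/(1+t)},\qquad \|H_j(b)\|_F^2\le C(2+\|b\|^2)^j. \tag{9}$$

The inequality follows by taking $t=1/(2+\|b\|^2)$.

*Low-degree bound.* By (9), $\mathbb E\|T_j\|_F^2\le(Cj)^{2j}$. There are at most $2^pN^{p/s}$ ways to distribute total degree $p$ over $N$ examples with every nonzero degree at least $s$. By Hermite expansion and Cauchy–Schwarz, the squared normalized difference in (ii), at degree $\Delta$, is at most

$$\sum_{p=s}^{\Delta}\big(C\Delta^{5/2}N^{1/s}/\sqrt d\big)^p.$$

This is $o(1)$ for the stated $N$ and $\Delta$.

*SQ bound.* Put $L=\log^2d$, and replace $b$ by a fresh Gaussian whenever $\|b\|>L$. This changes $\mathcal D_Q$ by $d^{-\omega(1)}$ in total variation. For $j\ge1$, the new coefficients are $T_j'=\mathbb E[H_j(b)\mathbf 1\{\|b\|\le L\}\mid\xi]$. They satisfy $\mathbb E\|T_j'\|_F^2=d^{-\omega(1)}$ for $j<s$.

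Let $\chi(\rho)=\sum_{j\ge1}\rho^j\mathbb E\|T_j'\|_F^2$. By (9),

$$\chi(\rho)\le C(L^2\rho)^s+d^{-\omega(1)}\qquad\text{if }\rho\le1/(4L^2).$$

The complementary event has probability at most $Ce^{-cd/L^4}$, and on it $\chi(\rho)\le(1-\rho^2)^{-k/2}e^{L^2}$. Cauchy–Schwarz therefore gives, for every fixed even $p$,

$$\mathbb E\chi(\rho)^p\le C_p(L^2/\sqrt d)^{sp}.$$

Denote the modified laws by $\mathcal D'_Q$. The signed measure $\mathbb E_Q(\mathcal D_Q'-\mathcal D_0)^{\otimes p}$ has total variation norm at most $(\mathbb E\chi(\rho)^p)^{1/2}$. To see this, first replace the modified $b$ by $tb+\sqrt{1-t^2}g'$, with $t<1$ and $g'$ Gaussian. The laws then have square-integrable densities with respect to $\mathcal D_0$, and Parseval's identity bounds the $L^2$ norm. Let $t\uparrow1$, using lower semicontinuity of total variation under weak convergence.

For any query $\phi$, integrate $\phi^{\otimes p}$ against this measure and apply Markov's inequality. For $\tau\ge d^{-s/4+\gamma}$ and large $d$,

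$$\mathbb P_Q\big(|\mathbb E_{\mathcal D_Q}\phi-\mathbb E_{\mathcal D_0}\phi|>\tau\big)\le d^{-\gamma p/2}.$$

Choose $p$ large enough for a union bound over the queries made when all answers come from $\mathcal D_0$. With probability $1-o(1)$, those answers are valid for $\mathcal D_Q$. The resulting output is independent of $Q$. Even after adjoining the first $k$ coordinate directions, an output of dimension $o(d)$ has $\|U\Pi_{V^\perp}\|_F^2=\operatorname{tr}R-o(1)$ in probability. Any $\epsilon<\sqrt{\operatorname{tr}R}$ proves (i). ∎

### D. Intersections of halfspaces

*Proof of Theorem 3(i).* Write the target as $\{x:\alpha_l\cdot x\le t_l,\ l\le k\}$, with unit normals. Let the rows of $U$ be an orthonormal basis of their span. Set

$$\theta=1+\sqrt{2\log(10k/\epsilon)},\qquad \epsilon_1=\frac{\epsilon}{10k(\theta+1)},\qquad J=\lceil(\theta+1)^2\rceil,\qquad s=2J+1.$$

Take $m\ge1/\epsilon_1$. Given $V$, put $v_l=\Pi_{V^\perp}\alpha_l$ and $\Delta_l(x)=t_l-\alpha_l\cdot\Pi_Vx$. Every positive example, clean or added, satisfies $v_l\cdot x\le\Delta_l(x)$.

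Call a cell *exposed* if one of the following holds for some $l$:

1. $\|v_l\|\ge\epsilon_1$ and $\Delta_l\le\theta\|v_l\|$ throughout the cell.
2. $\Delta_l\le-\epsilon_1$ throughout the cell.

The polynomial $p(b)=(\theta-b)(h_J(b)+h_{J-1}(b))^2$ is nonnegative for $b\le\theta$. Its Gaussian mean is $2(\theta-\sqrt J)\le-2$. In the first case, set $q(x)=p(v_l\cdot x/\|v_l\|)-\mathbb Ep$. In the second, set $q(x)=-v_l\cdot x/\epsilon_1$. In both cases, $q\ge1$ on all positive examples in the cell, and

$$q=\sum_{j=1}^sc_j\langle v_l^{\otimes j},H_j\rangle,\qquad |c_j|\le C_0(k,\epsilon). \tag{10}$$

Unexposed cells are mostly positive. Suppose $x$ lies in such a cell, violates constraint $l$, and satisfies $v_l\cdot x\le(\theta-1)\|v_l\|$. Since $\Delta_l$ varies by at most $\epsilon_1$ on the cell, we must have $\|v_l\|<\epsilon_1$ and $\Delta_l(x)>-2\epsilon_1$. It follows that $0<\alpha_l\cdot x-t_l<(\theta+1)\epsilon_1$. Gaussian tail and density bounds give

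$$\mathbb P(y=0,\ x\text{ lies in an unexposed cell})\le\epsilon/5. \tag{11}$$

Now run Algorithm 1 without screening, using $B=1$ only to define $\zeta$ and $T$. Let $\beta=1/(4C_0)$. Replace Steps 2–4 by the following program on each cell:

$$\min_{W_{aj}\in\mathcal K_j(V)}\sum_j\|W_{aj}\|_F^2\quad\text{subject to}\quad\sum_j\langle W_{aj},H_j(x_i)\rangle\ge\beta\ \text{ for all positive }x_i\in C_a.$$

Points of norm above $\sqrt d\log n$ are still discarded. Record $\hat F_a=\min(1,\beta^{-1}\sum_j\|W_{aj}\|_F)$ on $C_a$, and zero outside the cells. If the program is infeasible, set $W_{aj}=0$ and $\hat F_a=1$. Step 5 and the bound on the number of bad rounds are unchanged.

Let $p_a^+=\mathbb P(x\in C_a,y=1)$. The constraints include the clean positive examples, so Lemma 2 gives

$$p_a\hat F_a\ge p_a^+-o(1) \tag{12}$$

on every cell.

On an exposed cell, the tensors $W^*_{aj}=c_jv_l^{\otimes j}/(2C_0)$ from (10) are feasible with slack. Optimality implies $\sum_j\|W_{aj}\|_F^2\le\sum_j\langle W_{aj},W^*_{aj}\rangle$. In a good round, (6) and Cauchy–Schwarz yield

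$$\sum_{a\text{ exposed}}p_a\sum_j\|W_{aj}\|_F^2\le\sqrt{s\zeta}\le m^{-2},\qquad \sum_{a\text{ exposed}}p_a\hat F_a\le\frac{\sqrt s}{\beta m}.$$

By (12), an exposed cell contributes at most $2p_a\hat F_a+o(1)$ to the mean absolute error. An unexposed cell contributes at most $2(p_a-p_a^+)+o(1)$. Using (11) and averaging over rounds gives

$$\mathbb E|\hat F(x)-y|\le2\epsilon/5+C(k,\epsilon)/m+o(1).$$

Thresholding at $1/2$ at most doubles this bound. A sufficiently large constant $m$ completes the proof. ∎

*Proof of Theorem 3(ii).* Let $A_1=\{z\in\mathbb R^k:\max_lz_l\le t\}$ have Gaussian mass $1/2$, and let $A_0$ be its complement. Each constraint holds with probability $p=2^{-1/k}\ge1-1/k$. Put $r=\lfloor(\log_9k)/8\rfloor$, and assume that $r\ge2$ and $\delta:=16k^{-1/8}\le1$.

We use Gaussian hypercontractivity [25] in two forms. The Hermite components of any $f$ satisfy $\sum_j3^{-j}\|f^{=j}\|_2^2\le\|f\|_{4/3}^2$. Every polynomial $g$ of degree at most $r$ satisfies $\|g\|_4^2\le3^r\|g\|_2^2$.

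For $f=\mathbf 1\{z_1>t\}$, the first form gives $w:=\sum_{j\ge1}3^{-j}\|f^{=j}\|_2^2\le k^{-3/2}$. By the product structure and $p^2+w\le1$,

$$\sum_{j\ge1}3^{-j}\|\mathbf 1_{A_1}^{=j}\|_2^2=(p^2+w)^k-p^{2k}\le k^{-1/2}.$$

Thus the part of either indicator in degrees $1,\dots,2r$ has norm at most $\eta=3^rk^{-1/4}$. Note that $3^r\eta\le k^{-1/8}$.

Let $g$ have degree at most $r$, mean zero, and $\|g\|_2=1$. For $y\in\{0,1\}$,

$$|\mathbb E\,g\mathbf 1_{A_y}|\le\eta,\qquad \mathbb E\,g^2\mathbf 1_{A_y}\ge\tfrac12-3^r\eta\ge\tfrac14.$$

Hölder's inequality gives $\mathbb E|g|\mathbf 1_{A_y}\ge(1/4)^{3/2}/\|g\|_4^2\ge3^{-r}/8$. Consequently,

$$|\mathbb E\,g\mathbf 1_{A_y}|\le(\delta/2)\,\mathbb E|g|\mathbf 1_{A_y}.$$

Apply the Hahn–Banach theorem in Gaussian $L^1(A_y)$ for each $y$. We obtain $|\phi|\le\delta/2$ such that $\mathbb E[g\mathbf 1_{A_y}(1+\phi)]=0$ for both labels and all such $g$.

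The function $\psi=(1+\delta)(1+\phi)-1$ takes values in $[0,2\delta]$. Adding correctly labeled points with density $\psi$ relative to the Gaussian gives a mask of order $r$, with $R=I$ and $\mu=0$. The normalized training density is within a factor $1+2\delta$ of the Gaussian density.

Apply the proof of Theorem 2 with $s=r+1$, noting that $s/4>(\log k)/72$. With probability $1-o(1)$, the learner's output coincides with a hypothesis $h$ independent of $Q$. Write $h$ and the target $f_Q$ as $\pm1$-valued functions. Since $f_Q$ has mean zero, $|\langle f_Q,f_{Q'}\rangle|\le\rho$ in Gaussian $L^2$. Therefore

$$\mathbb E_Q\langle h,f_Q\rangle^2\le\big(\mathbb E\langle f_Q,f_{Q'}\rangle^2\big)^{1/2}=o(1),$$

and the error tends to $1/2$ in probability. ∎

## V. Conclusion

Masks determine the sample exponent of efficient recovery in Gaussian index models with correctly labeled additions. Homogeneous links retain nearly linear sample complexity, while the exponent for intersections of $k$ halfspaces rises to $\Theta(\log k)$.

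The results have limits. The constants independent of $d$ are large, and those in Theorem 1 come from compactness. The lower bounds concern SQ algorithms and low-degree tests, rather than all polynomial-time algorithms. We do not know whether the tail condition in (2) can be removed for general links. General convex bodies and monotone Boolean functions, which are also mentioned in [1], are not treated here.

## Appendix

### A. Proof of Lemma 1

Here $\lesssim$ hides a factor $C(\log n)^C$ with $C$ depending only on $s$. We use the matrix Rosenthal inequality [26, Theorem A.1], after dilation and symmetrization. For independent centered matrices $S_i$ of dimensions at most $n^2$, and $p\in\{2,4\}$, it gives

$$\Big(\mathbb E\Big\|\sum S_i\Big\|^p\Big)^{1/p}\lesssim\max\Big\{\Big\|\sum\mathbb ES_iS_i^\top\Big\|,\Big\|\sum\mathbb ES_i^\top S_i\Big\|\Big\}^{1/2}+\big(\mathbb E\max_i\|S_i\|^p\big)^{1/p}. \tag{13}$$

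It suffices to treat each $j\le s$ separately. For $j=1$, the unnormalized expected supremum is at most $\sqrt{nd}$.

For $j\ge2$, write $x=j^{-1/2}\sum_{l=1}^jx^{(l)}$ with independent standard Gaussian vectors $x^{(l)}$. For symmetric $W$,

$$\langle W,H_j(x)\rangle=\frac{j^{j/2}}{\sqrt{j!}}\,\mathbb E\big[\langle W,x^{(1)}\otimes\cdots\otimes x^{(j)}\rangle\mid x\big].$$

This follows for $W=v^{\otimes j}$ by Hermite orthogonality, and in general by linearity. By Jensen's inequality and symmetry of the Gaussian, it remains to bound

$$\mathbb E\sup_{W\in\mathcal K_j}\langle W,Z\rangle,\qquad Z=\sum_{i=1}^nx_i^{(1)}\otimes\cdots\otimes x_i^{(j)}.$$

Let $r=\lfloor j/2\rfloor$ and $D=d^r\le n$. Group the first $2r$ factors into independent isotropic vectors $a_i,b_i\in\mathbb R^D$. If $j$ is even, (3) and (13) bound the expectation by $\mathbb E\|\sum a_ib_i^\top\|\lesssim\sqrt{nD}$.

If $j$ is odd, put $Z_e=\sum_ix^{(j)}_{ie}a_ib_i^\top$ for $e\le d$. By (13), $(\mathbb E\|Z_e\|^4)^{1/4}\lesssim\sqrt{nD}$. Let $\mathbb E'$ denote expectation conditional on all $a_i,b_i$. Equation (3) and the tensor symmetry of $X$ give

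$$\langle W,Z\rangle^2\le\Big\langle X,\sum_eZ_e\otimes Z_e\Big\rangle\le\Big\|\sum_e\big(Z_e\otimes Z_e-\mathbb E'[Z_e\otimes Z_e]\big)\Big\|+d\,\Big\|\sum_i(a_i\otimes b_i)(a_i\otimes b_i)^\top\Big\|.$$

The $Z_e$ are conditionally independent. Applying (13) conditionally bounds the expectation of the first term by $\lesssim\sqrt d\,nD=nd^{j/2}$.

For $c=a_i\otimes b_i$, we have $\mathbb Ecc^\top=I$ and $\mathbb E\|c\|^2cc^\top=(d+2)^{2r}I$. Another application of (13) bounds the expectation of the second term by $\lesssim d(n+D^2)\le2nd^{j/2}$. Taking square roots and dividing by $n$ proves the lemma. ∎

### B. Proof of Lemma 2

We use the standard symmetrization and contraction inequalities [27]. By Lemma 1 and (5), the Rademacher complexity of $\mathcal Q$ is $o(1)$. The same holds after composition with any fixed Lipschitz function that vanishes at zero. Since $\mathbb E(|q|-L)_+\le\mathbb Eq^2/L\le1/L$, the second assertion follows.

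For the first assertion, clip $g$ to $[-L,L]$. Indicators from $\mathcal P$ have Rademacher complexity $O(\sqrt{d/n})=o(1)$. Products of two uniformly bounded classes with vanishing complexity also have vanishing complexity, by contraction and the identity $4ab=(a+b)^2-(a-b)^2$. Multiplication by the fixed bounded function $t$ preserves this property.

The clipped supremum is therefore $o(1)$. Removing the clipping costs $O(1/L)+o(1)$ by the second assertion. Let $L\to\infty$. ∎

### C. Proof of Lemma 3

With probability $1-o(1)$, no clean point is discarded. For large enough $C_s$, Lemma 1 and Markov's inequality also give $\Phi(\mathbf 1_{\rm clean})\le(\log n)^{-s-2}$ with probability $1-o(1)$.

The function $\Phi$ is subadditive and coordinatewise nondecreasing on nonnegative vectors. Raising every clean weight to one thus increases it by at most $\Phi(\mathbf 1_{\rm clean})$. Comparing the solution of (4) with this raised vector, and also with zero, gives

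$$\mathbb E_n(1-\omega_i)=o(1),\qquad \Phi(\omega)=O((\log n)^{-s-1}). \tag{14}$$

Condition on the clean examples, the adversary's choices, and $\omega$. Screening does not read labels, so the variables $z_i^\alpha(t(y_i)-\int t\,d\kappa_i)$ on added points remain independent and centered. By (2), they are bounded by $C(\log n)^s$.

Symmetrization and contraction bound the expected supremum in the lemma by $C(\log n)^s$ times the Rademacher complexity of the vectors with entries

$$\omega_i\mathbf 1_C(x_i)e^{-f(x_i)}=\Big(\omega_i\mathbf 1_C(x_i)+\omega_i\big(e^{-f(x_i)}-1\big)\Big)_+.$$

For $\omega_i>0$, the map $v\mapsto\omega_i(e^{-v/\omega_i}-1)$ is $1$-Lipschitz on $[0,\infty)$ and vanishes at zero. Taking a convex hull does not increase Rademacher complexity. Further contractions therefore bound this complexity by $C(\sqrt{d/n}+\Lambda\Phi(\omega))$. By (5) and (14), its product with $(\log n)^s$ tends to zero. ∎

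## References

[1] K. G. Larsen, C. Pabbaraju, and A. Shetty, "Learning with monotone adversarial corruptions," arXiv:2601.02193, 2026.

[2] C. Ma, R. Pathak, and M. J. Wainwright, "Optimally tackling covariate shift in RKHS-based nonparametric regression," *Ann. Statist.*, 2023.

[3] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," in *COLT*, 2024.

[4] A. Damian, J. D. Lee, and J. Bruna, "The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models," arXiv:2506.05500, 2025.

[5] S. Vempala, "Learning convex concepts from Gaussian distributions with PCA," in *FOCS*, 2010.

[6] S. Chen, A. R. Klivans, and R. Meka, "Learning deep ReLU networks is fixed-parameter tractable," in *FOCS*, 2021.

[7] I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis, "Robust learning of multi-index models via iterative subspace approximation," arXiv:2502.09525, 2025.

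[8] I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren, "Algorithms and SQ lower bounds for robustly learning real-valued multi-index models," arXiv:2505.21475, 2025.

[9] A. Blum and J. Spencer, "Coloring random and semi-random k-colorable graphs," *J. Algorithms*, 1995.

[10] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Semi-random sparse recovery in nearly-linear time," in *COLT*, 2023.

[11] A. R. Klivans, K. Stavropoulos, K. Tian, and A. Vasilyan, "The power of iterative filtering for supervised learning with (heavy) contamination," arXiv:2505.20177, 2025.

[12] I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis, "The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model," in *COLT*, 2021.

[13] S. Das, S. Chatterjee, and J. Batra, "Convex basins in single-index model loss landscapes: Applications to robust recovery under strong adversarial corruption," arXiv:2605.29497, 2026.

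[14] I. Diakonikolas, D. M. Kane, and M. Ma, "Robust learning of multi-index models under logconcave distributions via weak partial learners," arXiv:2610.41961, 2026.

[15] I. Diakonikolas, G. Iakovidis, D. M. Kane, and M. Ma, "Gaussian partitioning for reliable learning of multi-index models," arXiv:2611.05264, 2026.

[16] K.-C. Li, "Sliced inverse regression for dimension reduction," *J. Amer. Statist. Assoc.*, 1991.

[17] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *FOCS*, 2016.

[18] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," in *COLT*, 2016.

[19] S. B. Hopkins, J. Shi, and D. Steurer, "Tensor principal component analysis via sum-of-squares proofs," in *COLT*, 2015.

[20] V. Kanade and J. Thaler, "Distribution-independent reliable learning," in *COLT*, 2014.

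[21] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[22] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, and A. Stewart, "Statistical query lower bounds for list-decodable linear regression," arXiv:2106.09689, 2021.

[23] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer, "Approximate resilience, monotonicity, and the complexity of agnostic learning," in *SODA*, 2015.

[24] D. Hsu, C. Sanford, R. A. Servedio, and E.-V. Vlatakis-Gkaragkounis, "Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals," in *COLT*, 2022.

[25] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[26] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: An analysis using matrix concentration inequalities," *Inf. Inference*, 2012.

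[27] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
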